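# The Speed–Accuracy Limit of Learning to Decide, and Spiking Networks that Reach It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Drift Diffusion Model (DDM) is the fastest way to make a binary decision at a given error rate, provided that the task is known. We determine the optimum when the task has to be learned from the very spike trains on which the decisions are made. For two categories encoded by weakly tuned Poisson neurons, the largest mean number of decisions that any learner can make in viewing time $t$ at error rate $\alpha$ is
$$\frac{Dt-4\,\mathcal I(t)}{(1-2\alpha)\log\frac{1-\alpha}{\alpha}},$$
up to an explicit remainder which is uniform in the number of neurons and in the prior on tasks. Here $D$ is the evidence rate of an expert and $\mathcal I(t)$ is the mutual information between the task and a Gaussian observation of it. Two integrate-and-fire neurons with a constant threshold reach this limit. Conversely, every learner that reaches it, whatever its architecture, has the choices and reaction times of a DDM. When the information is spread over many neurons, a Hebbian rule is optimal and follows an explicit law of practice. When one unknown neuron carries it, exponential weights are optimal and learning is all-or-none.

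**Keywords:** Decision-making, Drift diffusion model, Spiking neural network, Local learning rule, Sequential testing, Law of practice

**MSC Classification:** 62L10, 60G55, 60G35, 94A17, 92-10

## 1 Introduction

An animal facing a new task uses each stimulus twice. It must answer, and it must find out which of its sensory neurons are worth listening to. A theory linking neural activity to behavior should say how fast and how accurate the answers can be while this learning goes on.

For a known task the matter is classical. The sequential probability ratio test minimizes the mean observation time at given error probabilities (Wald 1945; Wald and Wolfowitz 1948). Its continuous version is the Drift Diffusion Model of Ratcliff (1978), and neurons can implement it by accumulating weighted spikes (Gold and Shadlen 2001; Bogacz et al. 2006). In all of this, the weights are given in advance.

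Jaffard, Mezzadri, Reynaud-Bouret and Tanré (2025) set out to explain these weights by synaptic plasticity. Their Hawkes counter model reads Poisson inputs, learns by exponentially weighted aggregation, and can be coupled with a DDM. They prove that it categorizes correctly after learning, if the limit weights have a margin and each training object is observed for long enough. In the regime of their coupling, reaction times converge to constants. They do not study optimality, and they ask which other spiking networks give rise to a DDM.

Learning in diffusion models has also been studied from a normative point of view. Drugowitsch et al. (2019) derive a near-optimal Bayesian rule for the input weights, for given decision boundaries. Masís et al. (2023) show that rats answer slowly early in learning, and compare threshold policies in a DDM trained by a gradient rule. In statistics, Haghifam et al. (2021) obtain error exponents for one sequential decision made after a fixed training sample, and Harada et al. (2025) bound the regret in repeated stopping problems. To our knowledge, the joint optimum over learning rules and stopping rules was not known. The difficulty is that the two interact: the stopping rule selects the data from which the weights are learned, and the weights determine when to stop.

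In the present work we compute this optimum for two-choice tasks, for every prior on the task (Theorem 2.1). The answer is Wald's, with four units of evidence subtracted for each nat learned about the task. A pair of integrate-and-fire neurons with a constant threshold reaches it (Theorem 3.1). We then prove that every learner reaching it behaves as a DDM whose drift is set by learning (Theorem 3.2). This answers the question of Jaffard et al. for all efficient networks at once, in a regime where errors and the variability of reaction times persist.

The formula also gives the optimal learning curves. For distributed codes, a Hebbian rule is optimal, and its mean reaction time at trial $n$ decreases first as $n^{-1/2}$ and then approaches its limit as $n^{-1}$ (Theorem 4.1). A law of practice in the sense of Newell and Rosenbloom (1981) thus appears as a statistical limit. For a single relevant neuron, the exponential weights used by Jaffard et al. are optimal once their gains are suitably chosen (Proposition 4.2).

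Section 2 states the limit. Section 3 presents the network and the link with the DDM. Section 4 computes learning curves. Notations are gathered in Appendix A and proofs in Appendix B.

## 2 The speed–accuracy limit of a learner

### 2.1 Framework

Let $I$ be a set of $d$ input neurons with known baseline rates $\gamma_i>0$. On $\mathbb R^I$ we use the inner product $\langle v,w\rangle=\sum_i\gamma_iv_iw_i$ and its norm $\|\cdot\|$.

The *task* is an unknown vector $\beta\in\mathbb R^I$ with prior law $\nu$. The $m$-th object has a category $Y_m$, uniform on $\{-1,+1\}$, and a nature $\zeta_m\in\mathbb R^I$, which is its deviation from the prototype of its category. The natures are identically distributed, and all these variables are independent. Given them, neuron $i$ responds to object $m$ by a Poisson process $(\Pi^i_{m,u})_{u\ge0}$ with intensity
$$\gamma_i\,(1+Y_m\beta_i+\zeta_{m,i}),$$
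and these processes are independent. We assume throughout that, almost surely,
$$|\beta_i|+|\zeta_{m,i}|\le\varepsilon\le 1/2\qquad\text{for all }i\in I.\tag{1}$$
A small $\varepsilon$ means that one spike carries little evidence, which is the regime of diffusion models.

A *learner* watches object $m$ for a time $\tau_m\in(0,\infty)$, answers $\hat Y_m\in\{-1,+1\}$, and is then told $Y_m$. Formally, $\mathcal F_0$ is generated by the learner's own randomness, independent of everything else. The reaction time $\tau_m$ is a stopping time of
$$\mathcal F_{m,u}=\mathcal F_{m-1}\vee\sigma(\Pi_{m,r},\ r\le u),$$
the answer is $\mathcal F_{m,\tau_m}$-measurable, and $\mathcal F_m=\mathcal F_{m,\tau_m}\vee\sigma(Y_m)$. This covers every network fed by these inputs, with any recurrence, noise and plasticity.

Let $S_m=\tau_1+\dots+\tau_m$ be the cumulated viewing time. Let $M(t)$ be the number of trials with $S_m\le t$, and $\mathrm{Err}(t)$ the number of errors among them. We require $\mathbb EM(t)<\infty$ for all $t$. For $\alpha\in(0,1/2)$, our object of study is
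$$\mathcal M(t)=\sup\big\{\mathbb EM(t):\ \mathbb E\,\mathrm{Err}(t)\le\alpha\,\mathbb EM(t)\big\},$$
where the supremum runs over all learners.

The symbol $\Box_p$ stands for a positive constant depending only on $p$, which may vary between occurrences. Constants $\Box_\alpha$ stay bounded on compact subsets of $(0,1/2)$.

### 2.2 The reference models

**The drift diffusion model.** Set
$$\theta=\log\frac{1-\alpha}{\alpha},\qquad\kappa=(1-2\alpha)\,\theta,\qquad\lambda=2\theta+2\sinh\theta.$$
Let $Y$ be a uniform sign and $B$ an independent Brownian motion. Let $\tau^*$ be the exit time of $Yu+\sqrt2B_u$ from $(-\theta,\theta)$, and $\hat Y^*$ the side of exit. Classically (Borodin and Salminen 2002), $\hat Y^*$, $\mathbf 1_{\hat Y^*\ne Y}$ and $\tau^*$ are independent, $\hat Y^*$ is uniform, and
$$\mathbb P(\hat Y^*\ne Y)=\alpha,\qquad\mathbb E\tau^*=\kappa,\qquad\mathbb Ee^{-z\tau^*}=\frac{\cosh(\theta/2)}{\cosh\big(\theta\sqrt{z+1/4}\big)}.\tag{2}$$
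The DDM with drift $\mu$ is the process $Y\mu u+\sqrt{2\mu}B_u$ with the same thresholds. Its reaction time has the law of $\tau^*/\mu$.

**A Gaussian observation of the task.** Let $X^i_t=t\beta_i+B^i_t/\sqrt{\gamma_i}$, where the $B^i$ are Brownian motions independent of each other and of everything else. Let $\mathcal I(t)$ be the mutual information between $\beta$ and $X_t$. Define
$$D=2\,\mathbb E\|\beta\|^2,\qquad\Phi(t)=Dt-4\,\mathcal I(t).$$
Guo et al. (2005) prove that $\mathcal I'(t)=\frac12\mathbb E\|\beta-\mathbb E[\beta|X_t]\|^2$. Hence
$$\Phi'(t)=2\,\mathbb E\big\|\mathbb E[\beta|X_t]\big\|^2,\tag{3}$$
so $\Phi$ is nonnegative, nondecreasing and convex. Remainders are expressed through
$$\rho=t\,\Phi'(2t),\qquad R=1+\sqrt\rho+\varepsilon\rho.$$
Note that $\Phi(t)\le\rho\le Dt$.

### 2.3 Theoretical guarantees

Besides the number of decisions, we consider the total reward
$$\Gamma(t)=\kappa M(t)-\lambda\big(\mathrm{Err}(t)-\alpha M(t)\big).$$
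A correct answer earns $\theta+1-e^{-\theta}$ and an error costs $\theta+e^\theta-1$. Up to scaling, every reward scheme in which an error costs more than a correct answer earns is of this form.

**Theorem 2.1.** *Let $\alpha\in(0,1/2)$ and $t>0$. The following holds for every set of input neurons, all baseline rates and every prior satisfying (1).*

1. *Every learner satisfies $\mathbb E\Gamma(t)\le\Phi(t)+\Box_\alpha R$. In particular, $\kappa\mathcal M(t)\le\Phi(t)+\Box_\alpha R$.*
2. *If each category has a single nature ($\zeta_m=0$), then*
$$\big|\kappa\,\mathcal M(t)-\big(Dt-4\,\mathcal I(t)\big)\big|\le\Box_\alpha R\le\Box_\alpha\big(1+\sqrt{Dt}+\varepsilon Dt\big).$$
*The same bound holds with $\sup\mathbb E\Gamma(t)$, over all learners, in place of $\kappa\mathcal M(t)$.*

In other words, an expert collects evidence at rate $D$ and spends $\kappa$ on each decision. A learner has the same budget minus $4\mathcal I(t)$. If the task is known, then $\mathcal I=0$ and we recover Wald's rate $D/\kappa$.

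The main term factorizes: the accuracy enters only through $\kappa$ and the prior only through $\Phi$. No regularity, independence or margin is assumed on $\nu$. When $\varepsilon\to0$ and $Dt\to\infty$, the remainder is negligible compared with the cost of learning as long as this cost is a fixed fraction of $Dt$.

Since the bound is uniform in the prior, it has a worst-case version.

**Corollary 2.2.** *Let $\zeta_m=0$, and let $\mathcal B\subset[-\varepsilon,\varepsilon]^I$ be a finite set of tasks, all with $2\|\beta\|^2=D$. Let $\mathcal C(t)$ be the maximum of $\mathcal I(t)$ over priors on $\mathcal B$. Then*
$$\Big|\sup_{\text{learners}}\ \min_{\beta\in\mathcal B}\mathbb E_\beta\Gamma(t)-\big(Dt-4\,\mathcal C(t)\big)\Big|\le\Box_\alpha\big(1+\sqrt{Dt}+\varepsilon Dt\big).$$

The worst-case cost of learning is therefore four times a Shannon capacity. This parallels the redundancy–capacity theorem of universal coding (Cover and Thomas 2006, Chapter 13).

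## 3 Integrate-and-fire counter model

In this section $\zeta_m=0$.

### 3.1 The model

**Output neurons activity.** During trial $m$, the synaptic weights $w_m\in\mathbb R^I$ are fixed. Two non-leaky integrate-and-fire neurons, one for each category, have potentials $V_m$ and $-V_m$, where
$$V_{m,u}=2\sum_{i\in I}w_{m,i}\,\big(\Pi^i_{m,u}-\gamma_iu\big).\tag{4}$$
The first neuron whose potential reaches $\theta$ fires and gives the answer. If neither has fired at a limit duration $T$, the network guesses. Thus $\tau_m=T\wedge\inf\{u:|V_{m,u}|\ge\theta\}$.

**Learning rule.** Synapse $i$ assigns to each possible value $x$ of $\beta_i$ the cumulated gain
$$G^i_m(x)=\sum_{k\le m}\Big(\Pi^i_{k,\tau_k}\log(1+Y_kx)-Y_k\gamma_i\tau_k\,x\Big).$$
The weights are
$$w_{m+1}=\frac{\int x\,\exp\big(\sum_iG^i_m(x_i)\big)\,\nu(dx)}{\int\exp\big(\sum_iG^i_m(x_i)\big)\,\nu(dx)}=\mathbb E[\beta\,|\,\mathcal F_m].\tag{5}$$
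If $\nu$ is a product measure, this rule is local: $w_{m+1,i}$ depends only on the spike counts of neuron $i$, the feedback and the durations. Section 4 gives two explicit rules.

**Comparison with the Hawkes counter model.** As in Jaffard et al. (2025), the inputs are Poisson and the weights change after each feedback. Here the weights are signed and the output neurons add no noise. There is no minimal presentation time and no separate learning phase.

### 3.2 Theoretical guarantees

**Theorem 3.1.** *For every prior, every $T>0$ and every $t>0$, the network (4)–(5) satisfies*
$$\big|\kappa\,\mathbb EM(t)-\Phi(t)\big|+\big|\mathbb E\,\mathrm{Err}(t)-\alpha\,\mathbb EM(t)\big|\le\Box_\alpha\Big(1+\varepsilon\rho+\frac{\rho T}{t}+\frac tT\Big).$$
*For $T=t/(1+\sqrt\rho)$, the right-hand side is at most $\Box_\alpha R$.*

The threshold never changes. Hence, to first order, nothing is gained by a preliminary phase of observation, by moving the threshold with practice, or by collapsing it within a trial. The limit duration needs no fine tuning: the bound is $o(Dt)$ as soon as $\varepsilon\to0$ and $1/D\ll T\ll t$.

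### 3.3 Every efficient learner behaves as a Drift Diffusion Model

Fix $\alpha$ and consider a sequence of problems, in which $I$, $\gamma$, $\nu$, $\varepsilon$ and $t$ may all vary, such that $R=o(\Phi(t))$. Call a sequence of learners *efficient* if
$$\kappa\,\mathbb EM(t)\ge(1-o(1))\,\Phi(t)\quad\text{and}\quad\mathbb E\,\mathrm{Err}(t)\le(\alpha+o(1))\,\mathbb EM(t).$$
Efficient learners exist by Theorem 3.1.

**Theorem 3.2.** *Consider any efficient sequence of learners, and let $\mu_m=2\|\mathbb E[\beta|\mathcal F_{m-1}]\|^2$. For every continuous function $g$ on $\{-1,+1\}^2\times[0,\infty]$ and all $\mathcal F_{m-1}$-measurable variables $H_m\in[-1,1]$,*
$$\mathbb E\sum_{m\le M(t)}H_m\Big(g(Y_m,\hat Y_m,\mu_m\tau_m)-\mathbb Eg(Y,\hat Y^*,\tau^*)\Big)=o\big(\mathbb EM(t)\big).$$

One may take for $H_m$ the sign of the conditional mean of the bracket. So, on all but a vanishing fraction of the trials, the law of the choice and reaction time given the past is close to that of the DDM with drift $\mu_m$.

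Nothing is assumed about how the learner works. It may be a recurrent Hawkes network, an attractor network or a network with hidden layers. If it uses its viewing time efficiently, it has this behavior.

## 4 Learning curves

In this section all baseline rates equal $\gamma$, and we let $d\to\infty$ and $\varepsilon\to0$. The error rate $\alpha$ is fixed, and the other parameters may depend on $d$.

### 4.1 Distributed codes and the law of practice

We allow many natures per category, and let $\varsigma$ be such that $\mathbb E\langle v,\zeta_1\rangle^2\le\varsigma^2\|v\|^2$ for all $v$. The network is told only a number $D$ such that $2\|\beta\|^2/D\to1$. Set $t_*=2d/D$. We replace (5) by the Hebbian rule
$$w_{m+1,i}=\frac1{t_*+S_m}\sum_{k\le m}Y_k\Big(\frac{\Pi^i_{k,\tau_k}}{\gamma}-\tau_k\Big).\tag{6}$$
Each synapse correlates the feedback with the excess activity of its presynaptic neuron. Let
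$$F(s)=2\big(s-\log(1+s)\big),$$
and for $x>0$ let $s(x)>0$ be the solution of $F(s)=\kappa x$.

**Theorem 4.1.** *Let $x>0$ and $n=\lfloor xd\rfloor$, and let $\mathrm{Err}_n$ be the number of errors in the first $n$ trials.*

1. *Suppose that $DT\to\infty$, $DT/d\to0$ and $\varsigma^2DT^2\to0$. For every sequence of deterministic tasks with $2\|\beta\|^2/D\to1$, the network (4) with rule (6) satisfies, in probability,*
$$\frac{S_n}{t_*}\to s(x),\qquad\frac{\mathrm{Err}_n}{n}\to\alpha,\qquad D\,\mathbb E[\tau_n|\mathcal F_{n-1}]\to\kappa\Big(1+\frac1{s(x)}\Big).$$
*Moreover $\big(Y_n,\hat Y_n,\frac{Ds(x)}{1+s(x)}\tau_n\big)$ converges in law to $(Y,\hat Y^*,\tau^*)$.*
2. *Let $\beta_i=\sqrt{D/(2\gamma d)}\;\xi_i\mathbf 1_{|\xi_i|\le k_d}$, where the $\xi_i$ are independent standard Gaussian variables and $k_d\to\infty$ is compatible with (1). For every $s<s(x)$ there is $\delta>0$ such that, for every sequence of learners,*
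$$\mathbb P\big(S_n\le s\,t_*\ \text{ and }\ \mathrm{Err}_n\le(\alpha+\delta)n\big)\to0.$$

A suitable $T$ exists as soon as $\varsigma^2=o(D)$. An object may then be much farther from its prototype than the two prototypes are from each other.

The tasks of part 2 satisfy $2\|\beta\|^2/D\to1$ in probability. Thus the Hebbian rule is asymptotically optimal for Gaussian tasks, and no learner has a better worst case among tasks of difficulty $D$. The comparison is made at equal numbers of trials, so it is unchanged if a fixed pause follows each trial.

Expanding $F$ at $0$ and at infinity gives the two ends of the curve. The limiting mean reaction time behaves as
$$\frac1D\sqrt{\frac{\kappa d}{n}}\quad\text{for small }n/d,\qquad\qquad\frac\kappa D+\frac{2d}{Dn}\quad\text{for large }n/d.$$
Up to the units of its two axes, the curve has no free parameter. It is not a single power law, which is relevant to the debate on the shape of individual learning curves (Heathcote et al. 2000).

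The ratio $s/(1+s)$ is familiar from Hebbian learning with examples of fixed size (Engel and Van den Broeck 2001). Here the network chooses the duration of each example, and this feedback produces the equation $F(s)=\kappa x$.

### 4.2 One relevant neuron and all-or-none learning

In the experiment of Jaffard et al. (2025), one unknown characteristic determines the category. The analogue here is $\zeta_m=0$ with $\beta$ uniform on the $2d$ vectors that have one coordinate equal to $\pm\varepsilon$ and the others zero. Then $D=2\gamma\varepsilon^2$, and (5) is an exponentially weighted average:
$$w_{m+1,i}=\varepsilon\,\frac{e^{G^i_m(\varepsilon)}-e^{G^i_m(-\varepsilon)}}{\sum_{l\in I}\big(e^{G^l_m(\varepsilon)}+e^{G^l_m(-\varepsilon)}\big)}.$$

**Proposition 4.2.** *Let $y>0$ and $t=y\log(d)/D$. Then*
$$\kappa\,\mathcal M(t)=\big((y-4)_++o(1)\big)\log d.$$
*The network with these weights and $T=\sqrt{\log d}/D$ makes $\mathcal M(t)+o(\log d)$ decisions and $\alpha\mathcal M(t)+o(\log d)$ errors on average.*

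Before time $4\log(d)/D$, every learner makes a negligible number of reliable decisions. Afterwards, the network decides at the rate of an expert. This is the all-or-none pattern described for concept identification by Trabasso and Bower (1968). Gradual and sudden learning both follow from Theorem 2.1, for different priors.

## 5 Conclusion

We have extended the optimality theory of the DDM to tasks that must be learned. The cost of learning is a mutual information, a small spiking network pays no more than this cost, and every network that does as well behaves as a DDM. The resulting learning curves are explicit and can be compared with data, which we have not done.

The results concern two equally likely categories and conditionally independent, weakly tuned inputs with known baselines. With several natures per category, the upper bound holds in general, but we attain it only in the setting of Theorem 4.1. For fixed $d$ and $t\to\infty$, the remainder exceeds $\mathcal I(t)$, so the logarithmic cost of late learning is not resolved. Tasks with three or more categories are also open. There, a learner can choose which prototypes to study, and Lemma B.1 no longer applies.

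## Appendix A. Table of notations

| Notation | Description |
|---|---|
| $I$, $d$, $\gamma_i$ | input neurons, their number, baseline rates |
| $\beta$, $\nu$, $\varepsilon$ | task, its prior, bound on the rate modulations |
| $Y_m$, $\zeta_m$ | category and nature of object $m$ |
| $\hat Y_m$, $\tau_m$, $S_m$ | answer, reaction time, cumulated viewing time |
| $M$, $\mathrm{Err}$, $\Gamma$ | number of decisions, number of errors, reward |
| $\alpha$, $\theta$, $T$ | error rate, threshold, limit duration |
| $\kappa$, $\lambda$ | evidence per decision, price of an error |
| $D$, $\mathcal I$, $\Phi$ | evidence rate, mutual information, $Dt-4\mathcal I(t)$ |
| $\rho$, $R$ | $t\Phi'(2t)$ and $1+\sqrt\rho+\varepsilon\rho$ |
| $w_m$, $V_m$ | synaptic weights, membrane potential |
| $b$, $\pi$ | posterior mean of the task, posterior probability of category $+1$ |

## Appendix B. Proofs

Except in the proof of part 1 of Theorem 4.1, we add all the natures to $\mathcal F_0$. This enlarges the class of learners, so upper bounds remain valid.

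### B.1 Preliminary lemmas

Concatenate the observed spike trains into processes $N^i_s$, $s\ge0$. Write $Y(s)=Y_m$ and $\zeta(s)=\zeta_m$ for $s\in(S_{m-1},S_m]$. Let $\mathcal G_s$ be generated by $\mathcal F_0$, the spikes up to time $s$, and the categories of all trials begun by time $s$, *including the current one*.

The stopping rules contribute no factor depending on $\beta$ to the likelihood. So the law of $\beta$ given $\mathcal G_s$ is proportional to
$$\prod_{i\in I}\exp\Big(\int_0^s\log\big(1+Y(r)x_i+\zeta_i(r)\big)\,dN^i_r-\gamma_ix_i\int_0^sY(r)\,dr\Big)\,\nu(dx).\tag{7}$$
Let $b_s=\mathbb E[\beta|\mathcal G_s]$.

The first lemma says that all learners learn at almost the same speed per unit of viewing time. It is a comparison of channels in the "less noisy" order (see Makur and Polyanskiy 2018), which we prove by interpolation.

**Lemma B.1.** *Let $\phi$ be bounded and measurable, and $q_\phi(s)=\mathbb E\big(\mathbb E[\phi(\beta)|X_s]^2\big)$. For every learner and every $t$,*
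$$q_\phi\Big(\frac t{1+\varepsilon}\Big)\le\mathbb E\big(\mathbb E[\phi(\beta)|\mathcal G_t]^2\big)\le q_\phi\Big(\frac t{1-\varepsilon}\Big).$$

*Proof.* Let $P_{u,s}=\mathbb E[\phi(\beta)|\mathcal G_u,X_s]$ and $C^i_{u,s}=\mathrm{Cov}(\phi(\beta),\beta_i|\mathcal G_u,X_s)$. Set
$$Q(u,s)=\mathbb EP_{u,s}^2,\qquad K(u,s)=\mathbb E\sum_i\gamma_i(C^i_{u,s})^2.$$
The conditional law of $\beta$ is (7) at time $u$, multiplied by $\exp(\langle x,X_s\rangle-s\|x\|^2/2)$. It is almost surely continuous at each fixed $(u,s)$. Hence $K$ is continuous, by bounded convergence.

We use the standard filtering equations, which follow from this formula by Itô's rule (Brémaud 1981; Liptser and Shiryaev 2001). For fixed $u$, the martingale $s\mapsto P_{u,s}$ has bracket rate $\sum_i\gamma_i(C^i)^2$. So $\partial_sQ=K$.

For fixed $s$, the martingale $u\mapsto P_{u,s}$ is a compensated sum of jumps. Neuron $i$ spikes at a conditional rate $\gamma_ia_i$ with $a_i\in[1-\varepsilon,1+\varepsilon]$, and $P$ then jumps by $Y(u)C^i/a_i$. Revealing a new category causes no jump. The bracket rate is thus $\sum_i\gamma_i(C^i)^2/a_i$, and
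$$\frac1{1+\varepsilon}\int_u^{u+h}K(r,s)\,dr\le Q(u+h,s)-Q(u,s)\le\frac1{1-\varepsilon}\int_u^{u+h}K(r,s)\,dr.$$
It follows that $Q(u+h,s-\frac h{1-\varepsilon})-Q(u,s)\le o(h)$, uniformly on compact sets. Summing along the segment from $(0,\frac t{1-\varepsilon})$ to $(t,0)$ gives the upper bound. The segment from $(0,\frac t{1+\varepsilon})$ gives the lower bound in the same way. ∎

From now on, fix $t$ and write $\Phi=\Phi(t)$. Let $\bar\tau_m=\tau_m\wedge(t-S_{m-1})_+$, so that $\sum_m\bar\tau_m=t$. For $u\le\bar\tau_m$, define
$$b^\pm_{m,u}=\mathbb E[\beta|\mathcal F_{m,u},Y_m=\pm1],\qquad\pi_{m,u}=\mathbb P(Y_m=1|\mathcal F_{m,u}).$$
Dropping the indices, set
$$b=b^{Y_m},\qquad\tilde b=\pi b^++(1-\pi)b^-,\qquad c=\tfrac12(b^++b^-).$$
Thus $b_{m,u}=b_{S_{m-1}+u}$ and $\tilde b_{m,u}=\mathbb E[\beta|\mathcal F_{m,u}]$. At $u=0$ these vectors coincide and $\pi=1/2$.

Let $\hat A_m=2\int_0^{\bar\tau_m}\|b_{m,u}\|^2du$. By (3) and Lemma B.1 applied to each coordinate,
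$$\Phi'\big(s/(1+\varepsilon)\big)\le2\,\mathbb E\|b_s\|^2\le\Phi'\big(s/(1-\varepsilon)\big).$$
Integrating and using the convexity of $\Phi$, we get
$$\Big|\mathbb E\sum_m\hat A_m-\Phi\Big|\le2\varepsilon\rho,\qquad2t\,\mathbb E\|b_t\|^2\le\rho.\tag{8}$$

**Lemma B.2.** *Let $\Delta_m=\sup_{u\le\bar\tau_m}\|b_{m,u}-b_{m,0}\|$, and define $\tilde\Delta_m$ likewise from $\tilde b$. Then $\mathbb E\sum_m(\Delta_m^2+\tilde\Delta_m^2)\le4\rho/t$.*

*Proof.* By Doob's inequality, $\mathbb E\Delta_m^2\le4\,\mathbb E\|b_{m,\bar\tau_m}-b_{m,0}\|^2$. The same bound holds for $\mathbb E\tilde\Delta_m^2$, by Doob's and Jensen's inequalities, because $\tilde b_{m,\bar\tau_m}=\mathbb E[b_{m,\bar\tau_m}|\mathcal F_{m,\bar\tau_m}]$. The vectors $b_{m,\bar\tau_m}-b_{m,0}$ are successive increments of the bounded martingale $(b_s)_{s\le t}$. Their second moments add up to at most $\mathbb E\|b_t\|^2$, and (8) concludes. ∎

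Write $\mathrm{logit}\,p=\log\frac p{1-p}$ and $Lf(p)=p^2(1-p)^2f''(p)$.

**Lemma B.3.** *Let $f$ be $C^1$ on $[0,1]$, with a bounded piecewise continuous second derivative. In the filtration $(\mathcal F_{m,u})_u$, the process $f(\pi_{m,u})$ has drift*
$$\mathcal Af=4\sum_i\gamma_ic_i^2\int_0^1(1-x)\,\omega_{i,x}\,Lf(p_{i,x})\,dx,$$
*where $e^{-8\varepsilon}\le\omega_{i,x}\le e^{8\varepsilon}$ and $|\mathrm{logit}\,p_{i,x}-\mathrm{logit}\,\pi|\le3\varepsilon<2$.*

*Proof.* Given $Y_m=\pm1$, neuron $i$ has conditional intensity $\ell_i^\pm=\gamma_i(1+\zeta_{m,i}\pm b_i^\pm)$. Note that $\ell_i^+-\ell_i^-=2\gamma_ic_i$. Let $\ell_i=\pi\ell_i^++(1-\pi)\ell_i^-$. By Bayes' formula, $\pi$ is a compensated sum of jumps of size $\delta_i=2\pi(1-\pi)\gamma_ic_i/\ell_i$, occurring at rate $\ell_i$. Taylor's formula gives
$$\mathcal Af=\sum_i\ell_i\delta_i^2\int_0^1(1-x)f''(p_{i,x})\,dx,\qquad p_{i,x}=\pi+x\delta_i.$$
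This is the stated formula, with
$$\omega_{i,x}=\frac{\gamma_i}{\ell_i}\Big(\frac{\pi(1-\pi)}{p_{i,x}(1-p_{i,x})}\Big)^2.$$
A jump changes $\mathrm{logit}\,\pi$ by $\log(\ell_i^+/\ell_i^-)$, whose modulus is at most $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. The function $\log(p(1-p))$ is 1-Lipschitz in $\mathrm{logit}\,p$. Finally, $|\log(\gamma_i/\ell_i)|\le2\varepsilon$. ∎

For $r>0$, let $\chi_r=\mathbf 1\{|\mathrm{logit}\,\pi|\le r\}$ and
$$A^r_{m,u}=2\int_0^{u\wedge\bar\tau_m}\|c_{m,v}\|^2\chi_r\,dv,\qquad A^r_m=A^r_{m,\bar\tau_m}.$$
Let $\psi(p)=(2p-1)\,\mathrm{logit}\,p$, the classical function of sequential testing (Shiryaev 1978). It satisfies $L\psi=1$, $\psi(\alpha)=\kappa$ and $\psi'(\alpha)=-\lambda$. Let $\psi_r$ be equal to $\psi$ on $\{|\mathrm{logit}\,p|\le r\}$ and extended by its tangent lines. It is bounded, convex, nonnegative, symmetric about $1/2$, and zero at $1/2$. Lemma B.3 gives
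$$\mathcal A\psi_r\le2e^{8\varepsilon}\|c\|^2\chi_{r+2},\qquad\mathcal A\psi_{r+2}\ge2e^{-8\varepsilon}\|c\|^2\chi_r.\tag{9}$$

The next lemma is the main step. It compares the evidence actually collected, $A^r_m$, with $\hat A_m$, without any bound on the length of the trials.

**Lemma B.4.** *For every learner and every $r>0$,*
$$\mathbb E\big[(A^r_m)^2\,\big|\,\mathcal F_{m-1}\big]\le\Box_r\qquad\text{and}\qquad\mathbb E\sum_m\big(A^r_m-\hat A_m\big)_+\le\Box_r\sqrt\rho.$$

*Proof.* Let $U_u=A^r_m-A^r_{m,u}$. By (9) and optional stopping, $\mathbb E[U_\sigma|\mathcal F_{m,\sigma}]\le e^4\sup\psi_{r+2}$ at every stopping time $\sigma$. Since $U_u^2=2\int_u^\infty U_v\,dA^r_{m,v}$, it follows that
$$\mathbb E[U_u^2|\mathcal F_{m,u}]\le\Box_r.\tag{10}$$
The case $u=0$ is the first claim.

We have $\|b-c\|=\frac12\|b^+-b^-\|$ and $\|b-\tilde b\|\ge\min(\pi,1-\pi)\|b^+-b^-\|$. Hence, when $\chi_r=1$,
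$$\|c\|^2-\|b\|^2\le2\|c\|\,\|b-c\|\le\Box_r\|c\|\,\|b-\tilde b\|\le\Box_r\|c\|\,(\Delta_m+\tilde\Delta_m).$$
With $J_m=\int_0^{\bar\tau_m}\|c\|\chi_r\,du$, this gives $(A^r_m-\hat A_m)_+\le\Box_rJ_m(\Delta_m+\tilde\Delta_m)$.

By the Cauchy–Schwarz inequality and $dU_u=-2\|c\|^2\chi_r\,du$,
$$J_m^2\le\int_0^{\bar\tau_m}(1+U_u)^2du\int_0^{\bar\tau_m}\frac{\|c\|^2\chi_r}{(1+U_u)^2}\,du\le\frac12\int_0^{\bar\tau_m}(1+U_u)^2du.$$
The event $\{u<\bar\tau_m\}$ belongs to $\mathcal F_{m,u}$, so (10) yields $\mathbb EJ_m^2\le\Box_r\mathbb E\bar\tau_m$. Thus $\mathbb E\sum_mJ_m^2\le\Box_rt$. The Cauchy–Schwarz inequality and Lemma B.2 give the second claim. ∎

Together with (8), the lemma gives
$$\mathbb E\sum_mA^r_m\le\Phi+\Box_rR.\tag{11}$$

### B.2 Proof of Theorem 2.1, part 1

Let $\Gamma_m=\kappa+\lambda\alpha-\lambda\mathbf 1_{\hat Y_m\ne Y_m}$ be the reward of trial $m$. Let $e_m=\mathbb P(\hat Y_m\ne Y_m|\mathcal F_{m,\tau_m})$. Since $e_m$ equals $\pi_{m,\tau_m}$ or $1-\pi_{m,\tau_m}$, we have $\psi_\theta(e_m)=\psi_\theta(\pi_{m,\tau_m})$. The function
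$$h(e)=\psi_\theta(e)-\kappa+\lambda(e-\alpha)$$
is the gap between $\psi_\theta$ and its tangent at $\alpha$. It vanishes on $[0,\alpha]$ and is positive on $(\alpha,1]$. Moreover,
$$\mathbb E[\Gamma_m|\mathcal F_{m,\tau_m}]+h(e_m)=\psi_\theta(\pi_{m,\tau_m}).$$
The event $\{m\le M(t)\}$ belongs to $\mathcal F_{m,\tau_m}$, and on it $\bar\tau_m=\tau_m$. Using $\psi_\theta\ge0$ and then (9), we obtain
$$\mathbb E\big[\mathbf 1_{m\le M(t)}\big(\Gamma_m+h(e_m)\big)\big|\mathcal F_{m-1}\big]\le\mathbb E\big[\psi_\theta(\pi_{m,\bar\tau_m})\big|\mathcal F_{m-1}\big]\le e^{8\varepsilon}\,\mathbb E\big[A_m^{\theta+2}\big|\mathcal F_{m-1}\big].\tag{12}$$
Sum over $m$, and use (11) and $\Phi\le\rho$:
$$\mathbb E\Gamma(t)+\mathbb E\sum_{m\le M(t)}h(e_m)\le e^{8\varepsilon}\,\mathbb E\sum_mA_m^{\theta+2}\le\Phi+\Box_\alpha R.\tag{13}$$
This is the first claim. If $\mathbb E\,\mathrm{Err}(t)\le\alpha\mathbb EM(t)$, then $\kappa\mathbb EM(t)\le\mathbb E\Gamma(t)$, which gives the second. ∎

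### B.3 Proof of Theorem 3.1

Let $R_T=1+\varepsilon\rho+\rho T/t+t/T$, and note that $2\sqrt\rho\le R_T$. Implicit constants depend only on $\alpha$.

Here $w_m=b_{m,0}$, so $|w_{m,i}|\le\varepsilon$. A trial without any spike has a duration bounded below by a positive constant, so $\mathbb EM(t)<\infty$. Let $W_m=Y_mV_m$. Its jumps are at most $2\varepsilon$ in modulus, so it stays in $[-\theta-1,\theta+1]$ during the trial.

**Control of the durations.** Given $(\mathcal F_{m-1},Y_m,\beta)$, the process $W_m$ is a Lévy process with some mean rate $a$ and with variance rate $\sigma^2\ge2\|w_m\|^2$. Start it anywhere in $(-\theta,\theta)$, and let $\tau$ be its exit time truncated at $T$. Optional stopping for $W$ and $W^2$ gives
$$|a|\,\mathbb E\tau\le2\theta+1,\qquad\sigma^2\,\mathbb E\tau\le(\theta+1)^2+2\theta|a|\,\mathbb E\tau.$$
Hence $\|w_m\|^2\mathbb E\tau=O(1)$, whatever $a$ is. Since $\bar\tau_m^2=2\int_0^{\bar\tau_m}(\bar\tau_m-u)\,du$, the Markov property gives $\mathbb E\|w_m\|^2\bar\tau_m^2=O(\mathbb E\bar\tau_m)$. By the Cauchy–Schwarz inequality and Lemma B.2,
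$$\mathbb E\sum_m\|w_m\|\,\bar\tau_m\Delta_m=O(\sqrt\rho).\tag{14}$$
Let $\mathcal E=2\,\mathbb E\sum_m\|w_m\|^2\bar\tau_m$. During trial $m$ we have $|\|b\|^2-\|w_m\|^2|\le2\|w_m\|\Delta_m+\Delta_m^2$, and $\bar\tau_m\le T$. So (8), (14) and Lemma B.2 give
$$\mathcal E=\Phi+O(R_T).\tag{15}$$

**Counting the answers.** In the filtration $\mathcal G$, neuron $i$ has intensity $\gamma_i(1+Y_mb_i)$. Let $f$ be one of the functions $x^2$, $x$ and $1-e^{-x}$. By Taylor's formula, the drift of $f(W_m)$ is
$$\sum_i\gamma_i\Big[(1+Y_mb_i)\big(f(W_m+2Y_mw_{m,i})-f(W_m)\big)-2Y_mw_{m,i}f'(W_m)\Big]$$
$$=2\|w_m\|^2(f'+f'')(W_m)+O\big(\varepsilon\|w_m\|^2+\|w_m\|\Delta_m\big).$$
With (14) and (15), this gives
$$\mathbb E\sum_mf(W_{m,\bar\tau_m})=\mathbb E\sum_m\int_0^{\bar\tau_m}2\|w_m\|^2(f'+f'')(W_{m,u})\,du+O(R_T).\tag{16}$$
At most $t/T$ trials reach the limit duration by time $t$, and at most one is unfinished. Each of the others ends with $W_m=\theta+O(\varepsilon)$ if the answer is correct, and with $W_m=-\theta+O(\varepsilon)$ if it is wrong.

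Taking $f(x)=x^2$ in (16) gives $\mathbb EM(t)=O(\mathcal E+R_T)$, and so $\varepsilon\,\mathbb EM(t)=O(R_T)$. Let $n_+$ and $n_-$ be the mean numbers of correct and wrong answers by time $t$. Taking $f(x)=x$ and then $f(x)=1-e^{-x}$ gives
$$\theta(n_+-n_-)=\Phi+O(R_T),\qquad(1-e^{-\theta})\,n_+-(e^\theta-1)\,n_-=O(R_T).$$
The second relation says that $n_-=\alpha\,\mathbb EM(t)+O(R_T)$. The first then says that $\kappa\,\mathbb EM(t)=\Phi+O(R_T)$. ∎

### B.4 Proof of Theorem 2.1, part 2, and of Corollary 2.2

Take $T=t/(1+\sqrt\rho)$. By Theorem 3.1, the network has $\mathbb E\Gamma(t)\ge\Phi-\Box_\alpha R$. With part 1, this proves the claim on the reward.

To meet the constraint on the errors exactly, run the network at a level $\alpha'\in[\alpha/2,\alpha]$. Theorem 3.1 holds with a bound $CR$ common to all these levels. If $\Phi\le\Box_\alpha R$, there is nothing to prove. Otherwise we may assume that $\Phi\ge2CR$ and that
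$$\alpha'=\alpha-2\kappa(\alpha/2)\,CR/\Phi$$
is at least $\alpha/2$. Then $\mathbb EM(t)\ge\Phi/(2\kappa(\alpha/2))$, and therefore
$$\mathbb E\,\mathrm{Err}(t)\le\alpha'\,\mathbb EM(t)+CR\le\alpha\,\mathbb EM(t).$$
Since $\kappa$ is Lipschitz on $[\alpha/2,\alpha]$,
$$\kappa(\alpha)\,\mathcal M(t)\ge\frac{\kappa(\alpha)}{\kappa(\alpha')}(\Phi-CR)\ge\Phi-\Box_\alpha R.$$

For the corollary, the set of vectors $(\mathbb E_\beta\Gamma(t))_{\beta\in\mathcal B}$ is convex, because learners may randomize. By the minimax theorem, the worst-case value equals the minimum over priors $\nu$ of $\sup\mathbb E_\nu\Gamma(t)$. Apply part 2 to each prior. ∎

### B.5 Proof of Theorem 3.2

Since $R=o(\Phi)$ and $\Phi\le\rho$, we have $\Phi\to\infty$ and $\varepsilon\to0$. Write $A_m=A_m^{\theta+2}$ and $A_{m,u}=A^{\theta+2}_{m,u}$.

**The inequalities (13) are almost equalities.** Efficiency gives $\mathbb E\Gamma(t)\ge(\kappa-o(1))\mathbb EM(t)\ge(1-o(1))\Phi$. By (13), the quantities $\mathbb E\Gamma(t)$, $\kappa\mathbb EM(t)$ and $\mathbb E\sum_mA_m$ are all equivalent to $\Phi$. Therefore
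$$\mathbb E\sum_{m\le M(t)}h(e_m)=o(\Phi),\qquad\mathbb E\sum_{m\le M(t)}(e_m-\alpha)=o(\Phi).$$
For each $\delta>0$ we have $(e-\alpha)_+\le\delta+\Box_{\alpha,\delta}h(e)$. It follows that
$$\mathbb E\sum_{m\le M(t)}|e_m-\alpha|=o(\Phi).\tag{17}$$
Likewise, (11), (8) and Lemma B.4 give
$$\mathbb E\sum_m(A_m^{\theta+5}-A_m)=o(\Phi),\qquad\mathbb E\sum_m|A_m-\hat A_m|=o(\Phi).\tag{18}$$

**Laplace transform.** Fix $z\ge0$ and let $k=\sqrt{z+1/4}$. With $\Lambda=\mathrm{logit}\,p$, the operator $L$ reads $\partial_\Lambda^2+\tanh(\Lambda/2)\,\partial_\Lambda$. Hence
$$f=\frac{\cosh(\theta/2)\,\sinh(k(\Lambda+\theta))}{\cosh(\Lambda/2)\,\sinh(2k\theta)}$$
solves $Lf=zf$. As a function of $p$, it satisfies $f(\alpha)=0$, $f(1-\alpha)=1$ and, by (2), $f(1/2)=\frac12\mathbb Ee^{-z\tau^*}$.

Multiply $f$ by a smooth cutoff equal to 1 for $|\Lambda|\le\theta+2$ and to 0 for $|\Lambda|\ge\theta+3$. By Lemma B.3,
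$$\mathcal Af=2\|c\|^2\chi_{\theta+5}\big(Lf(\pi)+O(\varepsilon)\big).$$
So the drift of $e^{-zA_{m,u}}f(\pi_{m,u})$ has modulus at most $\Box_{\alpha,z}\|c\|^2(\varepsilon\chi_{\theta+5}+\chi_{\theta+5}-\chi_{\theta+2})$. By (11) and (18),
$$\mathbb E\sum_mH_m\big(e^{-zA_m}f(\pi_{m,\bar\tau_m})-f(1/2)\big)=o(\Phi).$$
At most one nonzero term has $m>M(t)$. For the others, $f(\pi_{m,\tau_m})=\mathbf 1_{\hat Y_m=1}+O(|e_m-\alpha|)$. Thus, by (17),
$$\mathbb E\sum_{m\le M(t)}H_m\Big(\mathbf 1_{\hat Y_m=1}\,e^{-zA_m}-\tfrac12\mathbb Ee^{-z\tau^*}\Big)=o(\Phi).$$
The same argument applies to $\hat Y_m=-1$.

All variables in this sum are $\mathcal F_{m,\tau_m}$-measurable. Inserting a factor $\mathbf 1_{\hat Y_m\ne Y_m}$ therefore amounts to inserting $e_m$, hence $\alpha$ by (17). This proves the claim with $A_m$ in place of $\mu_m\tau_m$, for all functions of the form $g(y,\hat y,a)=g_0(y,\hat y)e^{-za}$.

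**Change of clock.** By (18) we may replace $A_m$ by $\hat A_m$. The triangle inequality in $L^2(0,\bar\tau_m)$ gives
$$\big|\hat A_m^{1/2}-(\mu_m\bar\tau_m)^{1/2}\big|\le\sqrt{2\bar\tau_m}\,\Delta_m.$$
By Lemma B.2, the sum of the right-hand sides has mean $O(\sqrt\rho)=o(\Phi)$. Since $a\mapsto e^{-za^2}$ is Lipschitz, we may replace $\hat A_m$ by $\mu_m\tau_m$. The Stone–Weierstrass theorem extends the result to all continuous $g$. ∎

### B.6 Proof of Theorem 4.1

Changing the unit of time, we assume that $D=2$, so that $t_*=d$.

**Part 1.** Now $\|\beta\|\to1$, $T\to\infty$, $T/d\to0$ and $\varsigma T\to0$. Also $\gamma d\to\infty$, because $\|\beta\|^2\le\gamma d\varepsilon^2$. Here we add $\zeta_1,\dots,\zeta_m$ to $\mathcal F_m$, but not the later natures. Fix $\bar s>s(x)$, and let $s_m=S_m/d$ and $r_m=s_{m-1}/(1+s_{m-1})$.

*Study of the weights.* We have
$$(d+S_m)\,w_{m+1}=S_m\beta+Z_{S_m}+\sum_{k\le m}Y_k\tau_k\zeta_k,$$
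where $Z^i$ is $\gamma^{-1}$ times the integral of $Y(\cdot)$ against the compensated spike train of neuron $i$. We stop $Z$ at $S_n\wedge\bar sd$.

The martingales $Z^i$ have no common jumps, and their brackets are $\langle Z^i\rangle_u=(1+O(\varepsilon))u/\gamma$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup(Z^i)^4=O(d^2/\gamma^2)$. The martingales $(Z^i)^2-\langle Z^i\rangle$ are orthogonal, so $\|Z\|^2-\gamma\sum_i\langle Z^i\rangle$ has variance $O(d^3)$. Also $\langle Z,\beta\rangle$ has variance $O(d)$. By Doob's inequality, uniformly in $u\le S_n\wedge\bar sd$,
$$\|Z_u\|^2=u\,d+o_{\mathbb P}(d^2),\qquad\langle Z_u,\beta\rangle=o_{\mathbb P}(d),\qquad\gamma\sum_i(Z^i_u/d)^4=O_{\mathbb P}\big(1/(\gamma d)\big).$$

Given $\mathcal F_{k-1}$, the vector $Y_k\tau_k\zeta_k$ has a mean of norm at most $T\varsigma$ and a second moment at most $T^2\varsigma^2d$. By Doob's inequality again, its partial sums up to $n$ are uniformly $O_{\mathbb P}(\varsigma Td)=o_{\mathbb P}(d)$ in norm.

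So $w_{m+1}$ is within $o_{\mathbb P}(1)$ of $w'=(S_m\beta+Z_{S_m})/(d+S_m)$, and $\gamma\sum_i(w'_i)^4=o_{\mathbb P}(1)$. For every $\eta>0$ we have
$$w_i^2\mathbf 1_{|w_i|>\eta}\le16\eta^{-2}(w'_i)^4+4(w_i-w'_i)^2.$$
Hence there is a deterministic $\eta\to0$ such that, with probability tending to one, every trial $m\le n$ with $s_{m-1}\le\bar s$ satisfies
$$\big|\|w_m\|^2-r_m\big|+\big|\langle w_m,\beta\rangle-r_m\big|+\gamma\sum_iw_{m,i}^2\mathbf 1_{|w_{m,i}|>\eta}\le\eta.\tag{19}$$
Call trial $m$ *regular* if $s_{m-1}\le\bar s$ and (19) holds. This event belongs to $\mathcal F_{m-1}$.

*Study of one trial.* Given $(\mathcal F_{m-1},Y_m,\zeta_m)$, the process $W_m=Y_mV_m$ is a Lévy process. Its mean rate is $2\langle w_m,\beta\rangle+2Y_m\langle w_m,\zeta_m\rangle$ and its variance rate is $4\|w_m\|^2(1+O(\varepsilon))$.

Consider any sequence of pasts for which the trial is regular and $r_m\to r$. Then $\langle w_m,\zeta_m\rangle\to0$ in probability, and (19) contains Lindeberg's condition. By the martingale central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4), $W_m$ converges in law to $2ru+2\sqrt rB_u$, for either value of $Y_m$.

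If $r>0$, the exit time and side are almost surely continuous functionals of the limit. Since $T\to\infty$,
$$(Y_m,\hat Y_m,2r\tau_m)\Longrightarrow(Y,\hat Y^*,\tau^*).\tag{20}$$
Still for $r>0$, the centered variable $W_{m,1}$ has a nondegenerate Gaussian limit, uniformly in $\zeta_m$. So $|W_{m,1}|\ge2\theta$ with probability bounded below, whatever the mean rate is. Therefore $\tau_m$ has uniformly exponential tails.

Arguing along subsequences, we obtain two facts for large $d$.

- There is $p_0>0$ such that $\mathbb P(\tau_m\ge1|\mathcal F_{m-1})\ge p_0$ on all regular trials.
- For each $\delta>0$, uniformly over regular trials with $s_{m-1}\ge\delta$, the conditional mean of $2r_m\tau_m$ is $\kappa+o(1)$, that of $\tau_m^2$ is bounded, and the conditional error probability is $\alpha+o(1)$.

*Study of the cumulated time.* Let $m_\delta$ be the first $m$ with $s_m\ge\delta$, for a small $\delta$. By the first fact, $m_\delta\le2\delta d/p_0$ with probability tending to one. Also $s_{m_\delta}\le\delta+T/d$. Since $F'(s)=2s/(1+s)$ and $|F''|\le2$,
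$$d\,\big(F(s_m)-F(s_{m-1})\big)=2r_m\tau_m+O(\tau_m^2/d).$$
Sum this identity from $m_\delta+1$, and use the second fact with Doob's inequality. Uniformly over $m\le n$ with $s_{m-1}\le\bar s$, we get
$$|F(s_m)-\kappa m/d|\le\Box_{\alpha}\,\delta+o_{\mathbb P}(1).$$
As $F(\bar s)>\kappa x$, for small $\delta$ the level $\bar s$ is not exceeded by trial $n$, with probability tending to one. Letting $\delta\to0$ gives $s_n\to s(x)$, and in the same way $\mathrm{Err}_n/n\to\alpha$. Trial $n$ is then regular with probability tending to one, and $r_n\to s(x)/(1+s(x))$. The last two claims follow from the second fact and (20).

**Part 2.** Only the first $n$ trials matter, so we may assume that the later ones have unit length. Let $t=sd$. Then $\rho=O(d)$.

*Limit of $\Phi$.* Let $\xi'=\xi_1\mathbf 1_{|\xi_1|\le k_d}$. The quantity $\mathcal I(ud)/d$ is the mutual information between $\xi'$ and $u\xi'+B_u$. It is at most $\frac12\log(1+u)$, since $\mathbb E\xi'^2\le1$. It tends to this value, by lower semicontinuity of the mutual information. So $\Phi(ud)/d\to F(u)$. By convexity, $\Phi'(ud)\to F'(u)$ locally uniformly in $u>0$.

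*Concentration of $\|b\|^2$.* By Lemma B.1, $2\,\mathbb E\|b_{ud}\|^2\to F'(u)$. The posterior (7) is a product measure, so $b_ib_j$ is the posterior mean of $\beta_i\beta_j$ for $i\ne j$. Apply Lemma B.1 to $\phi(\beta)=\beta_i\beta_j$. The coordinates of the Gaussian observation are independent, and $\gamma^2\sum_i\mathbb E\beta_i^4\le3/d$. Hence
$$4\,\mathbb E\|b_{ud}\|^4\le\Phi'\big(ud/(1-\varepsilon)\big)^2+12/d.$$
Thus $2\|b_{ud}\|^2\to F'(u)$ in $L^2$, whatever the learners are. By dominated convergence, $\sum_m\hat A_m=F(s)\,d+o_{\mathbb P}(d)$. Lemma B.4 then gives
$$\sum_mA_m^{\theta+2}\le F(s)\,d+o_{\mathbb P}(d).$$

*Conclusion.* Consider the $\mathcal F_m$-measurable variables $\mathbf 1_{m\le M(t)}\Gamma_m-e^{8\varepsilon}A_m^{\theta+2}$. Their conditional means are nonpositive by (12), and their second moments are bounded by Lemma B.4. Their sum over $m\le n$ is thus at most $O_{\mathbb P}(\sqrt d)$.

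On the event $\{S_n\le t,\ \mathrm{Err}_n\le(\alpha+\delta)n\}$, the same sum is at least
$$(\kappa-\lambda\delta)\,n-F(s)\,d-o_{\mathbb P}(d).$$
Since $F(s)<\kappa x$, we can choose $\delta>0$ with $(\kappa-\lambda\delta)x>F(s)$. The probability of the event then tends to zero. ∎

### B.7 Proof of Proposition 4.2

We have $\rho\le Dt=y\log d$. So the remainders in Theorems 2.1 and 3.1 are $o(\log d)$, and it suffices to compute $\Phi(t)$.

Given $\beta$, the variables $\sqrt{\gamma/t}\,X^i_t$ are independent Gaussians with unit variance. One has mean $\pm\sqrt{(y/2)\log d}$ and the others are centered. If $y>4$, the coordinate of largest modulus and its sign identify $\beta$ with probability tending to one. Fano's inequality gives $\mathcal I(t)\ge(1-o(1))\log(2d)$, while $\mathcal I(t)\le\log(2d)$ always holds. Hence $\Phi(t)=(y-4+o(1))\log d$.

For $y\le4$ we get $\Phi(t)=o(\log d)$, because $\Phi$ is nonnegative and nondecreasing. ∎
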